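\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amssymb}
\usepackage{mathtools}

\def\rea{\mathbb{R}}
\def\col{\mathrm{col}}
\def\cali{{\mathcal I}}
\def\calu{{\mathcal U}}
\def\calw{{\mathcal W}}
\def\calt{{\mathcal T}}
\def\calk{{\mathcal K}}

\begin{document}
\begin{frontmatter}

\title{State Observation of Affine-in-the-States Systems with an Unknown Continuous Output Delay under Peak Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study adaptive state observation of affine-in-the-states systems, with unknown parameters generated by a known linear exosystem, when the output delay is {\em unknown}. The delay is continuous and lies between known bounds, but its rate of change is arbitrary. We show that suitable peaks of the measured output yield regression equations in which the delay does not appear. Under an excitation condition on these peaks, which is checked on the data, a parameter estimation-based observer converges globally, a prescribed time after the peaks are recorded. Its error is zero without measurement noise and at most linear in the noise otherwise. For a known delay the condition reduces to observability, and the conclusion of \citet{SRC} is recovered. For a positive delay we give a rank condition that is necessary and sufficient for such an estimate of the plant and exosystem states to tolerate some delay uncertainty. For observable single-output systems with a time-invariant linear part, a delay bound of any size is tolerated if the output has enough well-separated peaks, and the critical rate of peaks is sharp.
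\end{abstract}

\end{frontmatter}

\section{Introduction and Problem Formulation}
\label{sec1}

Measurements often reach an observer after a lag that changes with time, and the size of this lag is seldom available. When it is available, the observation problem for linear time-varying (LTV) and state-affine systems has a simple solution, based on the parameter estimation-based observer (PEBO) of \citet{PEBO,GPEBO}. Convergence in finite time was obtained in \citep{BOB21}. It was extended to unknown time-varying parameters in \citep{SRC}, under uniform stability and interval excitation (IE); see also \citep{BEZ22,KOZ22}. Later, \citet{WAN23} showed that observability is the only excitation that PEBO needs, and \citet{ORT26} gave an algebraic version that covers delayed outputs. The designs for delayed outputs evaluate a regressor at the delayed time, so they need the exact delay. Removing this requirement and quantifying the effect of noise are the problems left open in \citep{SRC}.

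Weaker conclusions are available for uncertain delays. They include practical stability \citep{GHA13}, interval estimates \citep{EFI16}, and joint estimation of state and delay that is local in the delay \citep{CAC17}. For unknown {\em constant} delays, \citet{KEL26} describe symmetries that prevent identification in inertial navigation, and \citet{ZHA26} stabilize nilpotent systems in fixed time. We are not aware of an observer for the class below that is global and exact when the delay is an unknown continuous function.

The plant is that of \citep{SRC}, with measurement noise added:
\begin{equation}
\label{sys}
\begin{aligned}
\dot x&={\mathcal A}(u,y,t)x+{\mathcal D}(u,y,t)\eta+{\mathcal B}(u,y,t),\\
\dot\xi&=\Gamma(t)\xi,\qquad \eta=H(t)\xi,\\
y(t)&=C(\varphi(t))x(\varphi(t))+\nu(t).
\end{aligned}
\end{equation}
Here $x\in\rea^n$, $\xi\in\rea^k$, $y\in\rea^p$, the input $u$ is known, the noise $\nu$ is continuous and unknown, and $\varphi(t)=t-d(t)$. We consider a solution defined for all $t\ge0$. Evaluating ${\mathcal A},{\mathcal D},{\mathcal B}$ along $u$ and the measured $y$ gives matrices $A(t),D(t),B(t)$. These, as well as $C,H,\Gamma$, are assumed known and continuous. With $N:=n+k$ and $\chi:=\col(x,\xi)$ we get the LTV system
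$$
\dot\chi=F(t)\chi+b(t),\quad
F:=\begin{bmatrix}A&DH\\0&\Gamma\end{bmatrix},\quad
b:=\begin{bmatrix}B\\0\end{bmatrix},
$$
and we write $C_e:=[C\;\;0]$.

\begin{assum}
\label{ass1}
The function $\varphi$ is continuous, and there are known continuous bounds $\varphi_-,\varphi_+$ such that
$$
0\le\varphi_-(t)\le\varphi(t)\le\varphi_+(t)\le t .
$$
\end{assum}

We call $\cali(t):=[\varphi_-(t),\varphi_+(t)]$ the {\em window} at time $t$. Two cases are of particular interest.
\begin{itemize}
\item[{\bf D1}] The delay is known: $\varphi_-=\varphi_+=\varphi$.
\item[{\bf D2}] Only a bound $d_M>0$ on the delay is known: $\varphi_-(t)=\max\{0,t-d_M\}$ and $\varphi_+(t)=t$.
\end{itemize}
Case {\bf D1} is the setting of \citep{SRC}. The function $\varphi$ need not be differentiable or monotone, and we make no stability assumption.

The goal is an observer that, for $\nu=0$, ensures
\begin{equation}
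\label{goal}
\hat x(t)=x(t),\quad \hat\eta(t)=\eta(t),\quad \forall t\ge t_c,
\end{equation}
for some finite $t_c$, and whose error is at most linear in the noise otherwise. Proposition \ref{pro1} achieves this under an excitation condition. Proposition \ref{pro2} determines when the goal is compatible with any uncertainty in the delay. Proposition \ref{pro3} verifies the excitation condition for large delays, and Proposition \ref{pro4} dispenses with the knowledge of $d_M$ in the noise-free case.

The design borrows several known ideas. PEBO reduces observation to the estimation of an initial condition. The invariance of extreme values under an increasing change of time underlies landmark registration of curves \citep{KNE92}. Adaptation from stored data is the idea of concurrent learning \citep{CHO10}. Our estimator combines direct search \citep{KOL03} with the fractional powers used for fixed-time stability \citep{POL12}. The new steps are the regression built on peaks, its global inversion, and the converse result.

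\section{Main Result}
\label{sec2}

We use the PEBO dynamic extension
\begin{equation}
\label{ext}
\begin{aligned}
\dot\zeta&=F(t)\zeta+b(t),& \zeta(0)&=0,\\
\dot\Phi&=F(t)\Phi,& \Phi(0)&=I_N,
\end{aligned}
\end{equation}
and the known functions
$$
\Psi(s):=C_e(s)\Phi(s),\quad h(s,\vartheta):=C_e(s)\zeta(s)+\Psi(s)\vartheta .
$$
With the unknown vector $\theta:=\chi(0)$, linearity gives
\begin{equation}
\label{par}
\chi=\zeta+\Phi\theta,\qquad y(t)=h(\varphi(t),\theta)+\nu(t).
\end{equation}
Two definitions are needed to state the observer.

\begin{defn}
\label{def1}
A pair $(c,\tau)$, with $c\in\rea^p$ a unit vector, is a {\em peak recorded by time $T$} if there are $0\le\tau'\le\tau\le\tau''\le T$ such that
\begin{gather}
\label{cov}
\varphi_+(\tau')\le\varphi_-(\tau),\qquad \varphi_+(\tau)\le\varphi_-(\tau''),\\
\label{dom}
c^\top y(t)\le c^\top y(\tau),\quad \forall t\in[\tau',\tau''].
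\end{gather}
\end{defn}

Every pair $(c,0)$ is a peak. In case {\bf D1} every pair $(c,\tau)$ is a peak. In case {\bf D2}, a peak at $\tau>0$ is a maximizer of $c^\top y$ over $[\tau-d_M,\tau+d_M]\cap\rea_+$, and it is recorded at time $\tau+d_M$.

\begin{defn}
\label{def2}
The peaks $(c_j,\tau_j)$, $j=1,\dots,m$, are {\em exciting} if the matrix
$$
R({\bf s}):=\col\big(c_1^\top\Psi(s_1),\dots,c_m^\top\Psi(s_m)\big)
$$
has rank $N$ for all ${\bf s}\in\cali(\tau_1)\times\dots\times\cali(\tau_m)$.
\end{defn}

By compactness, for exciting peaks there are constants $0<\kappa\le L$ such that, for all these ${\bf s}$ and all $v\in\rea^N$,
\begin{equation}
\label{kap}
\kappa|v|\le|R({\bf s})v|\le L|v| .
\end{equation}
The peaks and the constants depend only on recorded data. So do the residuals
\begin{equation}
\label{res}
e_j(\vartheta):=\max_{s\in\cali(\tau_j)}c_j^\top h(s,\vartheta)-c_j^\top y(\tau_j).
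\end{equation}
We put $e:=\col(e_1,\dots,e_m)$ and $r(\vartheta):=|e(\vartheta)|$.

\begin{prop}
\label{pro1}
Consider \eqref{sys} under Assumption \ref{ass1}, and suppose that $m$ exciting peaks are recorded by time $T$. Choose any $T_0>0$ and put $t_c:=T+T_0$. Let $\beta:=\kappa/(16L)$, and let $\calu\subset\rea^N$ be a finite set that has a point within $\beta/L$ of every vector of norm at most $2/\kappa$. For $a\in\calu$ define
\begin{align*}
\rho_a(\vartheta)&:=r\big(\vartheta+r(\vartheta)a\big),\\
w_a(\vartheta)&:=\max\Big\{0,\;\beta r(\vartheta)+\min_{a'\in\calu}\rho_{a'}(\vartheta)-\rho_a(\vartheta)\Big\},
\end{align*}
and let $f:=\sum_a w_a a/\sum_a w_a$ where $r>0$, and $f:=0$ where $r=0$. Let $\hat\theta$ be constant outside $[T,t_c]$, and on this interval let
\begin{equation}
\label{est}
\dot{\hat\theta}=\frac{8\pi L}{\kappa T_0}\Big[r(\hat\theta)^{1/2}+r(\hat\theta)^{3/2}\Big]f(\hat\theta).
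\end{equation}
Define $\hat\chi=\col(\hat x,\hat\xi):=\zeta+\Phi\hat\theta$, $\hat\eta:=H\hat\xi$ and $\bar\nu:=\max_{[0,T]}|\nu|$.
\begin{itemize}
\item[(i)] For every $\hat\theta(0)$, solutions exist for all $t\ge0$, and each of them verifies
\begin{equation}
\label{bou}
|\hat\chi(t)-\chi(t)|\le\frac{8\sqrt m}{\kappa}\,\|\Phi(t)\|\,\bar\nu,\quad\forall t\ge t_c .
\end{equation}
In particular, \eqref{goal} holds if $\nu=0$.
\item[(ii)] If $m=N$, the same is true, without the factor $8$, for the gradient estimator
\begin{equation}
\label{gra}
\dot{\hat\theta}\in-\frac{\pi\,(r^{-1/2}+r^{1/2})}{\kappa^2T_0}\,\big\{W^\top e:\;W\in\calw\big\},
\end{equation}
where $r,e,\calw$ are evaluated at $\hat\theta$ and the right-hand side is $\{0\}$ if $r=0$. Here $\calw(\vartheta)$ is the set of matrices whose $j$-th row is a convex combination of the rows $c_j^\top\Psi(s)$, with $s$ a maximizer in \eqref{res}.
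\item[(iii)] After $t_c$ the estimate may be generated by $\dot{\hat\chi}=F\hat\chi+b$, and \eqref{ext} may be stopped. All observer states are then bounded, provided $\chi$ is bounded and either $\nu=0$ or $\Phi$ is bounded.
\end{itemize}
\end{prop}

\begin{pf}
First, we show that $\theta$ solves the equations $e_j=0$ up to the noise. Let $(c,\tau)$ be one of the peaks. By \eqref{cov}, $\cali(\tau)\subset[\varphi(\tau'),\varphi(\tau'')]$. Since $\varphi$ is continuous, every $s\in\cali(\tau)$ equals $\varphi(t)$ for some $t\in[\tau',\tau'']$. Then \eqref{par} and \eqref{dom} give
$$
c^\top h(s,\theta)\le c^\top y(t)+\bar\nu\le c^\top y(\tau)+\bar\nu .
$$
The point $s=\varphi(\tau)$ belongs to $\cali(\tau)$ and gives $c^\top h(s,\theta)\ge c^\top y(\tau)-\bar\nu$. Hence $|e_j(\theta)|\le\bar\nu$ for all $j$, and
\begin{equation}
\label{tru}
r(\theta)\le\epsilon:=\sqrt m\,\bar\nu .
\end{equation}

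Second, we show that $e$ is globally injective, with a Lipschitz inverse. The argument is similar to those used for regular interval matrices \citep{ROH89}. Let $s$ and $s'$ be maximizers in \eqref{res} for $\vartheta$ and $\vartheta'$, respectively, and let $v:=\vartheta-\vartheta'$. Then
\begin{equation}
\label{sub}
c_j^\top\Psi(s')v\le e_j(\vartheta)-e_j(\vartheta')\le c_j^\top\Psi(s)v .
\end{equation}
By the intermediate value theorem, the middle term equals $c_j^\top\Psi(s_j)v$ for some $s_j\in\cali(\tau_j)$. Thus $e(\vartheta)-e(\vartheta')=R({\bf s})v$. Taking $\vartheta'=\theta$ and using \eqref{kap} and \eqref{tru}, we get, for all $\vartheta$,
\begin{equation}
\label{bil}
\kappa|\vartheta-\theta|-\epsilon\le r(\vartheta)\le L|\vartheta-\theta|+\epsilon .
\end{equation}

Third, we analyze \eqref{est}. The function $f$ is bounded, and it is continuous where $r>0$ because $\sum_aw_a\ge\beta r$. So the right-hand side of \eqref{est} is continuous, and local solutions exist. Consider a point $\vartheta$ with $E:=|\vartheta-\theta|>8\epsilon/\kappa$, and write $r=r(\vartheta)$. By \eqref{bil},
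$$
\kappa E/2\le r\le2LE .
$$
The vector $(\theta-\vartheta)/r$ has norm at most $2/\kappa$, so some $a'\in\calu$ verifies $|\vartheta+ra'-\theta|\le\beta r/L$. By \eqref{bil}, $\rho_{a'}\le\beta r+\epsilon$. Every $a$ with $w_a>0$ therefore has $\rho_a\le2\beta r+\epsilon$, and \eqref{bil} yields
$$
|\vartheta+ra-\theta|\le\frac{2\beta r+2\epsilon}{\kappa}\le\frac E4+\frac E4 .
$$
By convexity, $|\vartheta+rf(\vartheta)-\theta|\le E/2$. It follows that
$$
(\vartheta-\theta)^\top f(\vartheta)\le-\frac{E^2}{2r}\le-\frac{E}{4L}.
$$
Put $z:=\kappa|\hat\theta-\theta|/2$. While $|\hat\theta-\theta|>8\epsilon/\kappa$ we have $z\le r(\hat\theta)$, and hence
\begin{equation}
\label{lya}
\dot z\le-\frac{\pi}{T_0}\big(z^{1/2}+z^{3/2}\big).
\end{equation}
This means that $2\arctan\sqrt z$, which takes values in $[0,\pi)$, decreases at a rate of at least $\pi/T_0$. So every solution is bounded, enters the ball $|\hat\theta-\theta|\le8\epsilon/\kappa$ by time $t_c$, and stays in it. Since $\hat\chi-\chi=\Phi(\hat\theta-\theta)$, claim (i) follows.

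Finally, let $m=N$. The right-hand side of \eqref{gra} is upper semicontinuous, with nonempty compact convex values, so local absolutely continuous solutions exist \citep[\S7]{FIL88}. For $W\in\calw(\vartheta)$ and $v\in\rea^N$, the intermediate value theorem gives $Wv=R({\bf s})v$ for some ${\bf s}$. Hence $|Wv|\ge\kappa|v|$ and, $W$ being square, $|W^\top e|\ge\kappa r$.

By \eqref{sub}, the $j$-th row of $W$ is a subgradient of the Lipschitz function $e_j$. Applying the subgradient inequality to forward and backward time increments, we find that, for almost all $t$, $\frac{d}{dt}e(\hat\theta)=W\dot{\hat\theta}$ for every $W\in\calw(\hat\theta)$. We choose the $W$ that realizes \eqref{gra}. Then, while $r>0$,
$$
\dot r=-\frac{\pi\,(r^{-1/2}+r^{1/2})}{\kappa^2T_0}\,\frac{|W^\top e|^2}{r},
$$
so $r$ satisfies \eqref{lya} in place of $z$. By \eqref{bil} the solution is bounded. Moreover $r(\hat\theta(t_c))=0$, which gives $|\hat\theta(t_c)-\theta|\le\epsilon/\kappa$ and proves (ii).

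Claim (iii) follows from \eqref{bou}, because $\hat\theta$ is constant after $t_c$ and all signals are continuous on $[0,t_c]$.
\end{pf}

The observer discards every measurement that is not a peak. We show next that, for small delay uncertainty, no observer succeeds on more trajectories.

Fix a solution of \eqref{sys} with $\nu=0$, and its record $(u,y)$ on $[0,T]$. An {\em explanation} of the record is a triple $(\vartheta,\tilde\varphi,\tilde\nu)$, with $\tilde\varphi$ continuous and $\tilde\varphi(t)\in\cali(t)$, such that
$$
y(t)=h(\tilde\varphi(t),\vartheta)+\tilde\nu(t),\quad \forall t\in[0,T].
$$
Each explanation is a solution of \eqref{sys} on $[0,T]$ with the same $u$ and $y$, and therefore with the same $A,B,D$.

\begin{defn}
\label{def3}
The record is {\em robustly observable} if there is $K<\infty$ such that $|\vartheta-\theta|\le K\max_{[0,T]}|\tilde\nu|$ for every explanation.
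\end{defn}

This property is necessary for the existence of {\em any} estimate of $\chi$ that is computed from the record and obeys a bound of the form \eqref{bou}, even with a gain that depends on the record. Indeed, the estimate is the same for all explanations, it is exact for $(\theta,\varphi,0)$, and $\Phi$ is invertible.

The {\em width} of the bounds $\varphi_\pm$ is $\max_{[0,T]}(\varphi_+-\varphi_-)$. The bounds are {\em strict} if $\varphi_-(t)<\varphi(t)<\varphi_+(t)$ at all $t\in[0,T]$ with $\varphi(t)>0$. Let $S:=\max_{[0,T]}\varphi$, and let $\bar y(s):=C(s)x(s)$ be the undelayed output. Denote by $\calt$ the set of pairs $(c,s)$, $|c|=1$, such that either $s=0$, or $s\in(0,S)$ is a local maximizer, not necessarily strict, of $c^\top\bar y$.

\begin{prop}
\label{pro2}
For a noise-free record, consider the condition
\begin{equation}
\label{ran}
\mathrm{span}\big\{\Psi^\top(s)c:\;(c,s)\in\calt\big\}=\rea^N .
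\end{equation}
\begin{itemize}
\item[(i)] If \eqref{ran} holds, there is $\delta>0$ such that, for all bounds of width at most $\delta$ that verify Assumption \ref{ass1}, $N$ exciting peaks are recorded by time $T$ and the record is robustly observable.
\item[(ii)] If \eqref{ran} fails, the record is not robustly observable for any strict bounds, however narrow.
\end{itemize}
Consequently, if $d(t)>0$ whenever $\varphi(t)>0$, then \eqref{ran} is necessary and sufficient for robust observability under some strict bounds.
\end{prop}

\begin{pf}
For (i), choose $(c_j,s_j)\in\calt$, $j=1,\dots,N$, such that the vectors $\Psi^\top(s_j)c_j$ are independent. If $s_j=0$, take $\tau_j=0$. For the other indices, choose $\varrho>0$ such that $[s_j-\varrho,s_j+\varrho]\subset(0,S)$ and $s_j$ maximizes $c_j^\top\bar y$ on this interval. Recall that $\varphi(0)=0$. Let $\tau_j''$ be the first time at which $\varphi=s_j+\varrho$, and let $\tau_j'$ be the last earlier time at which $\varphi=s_j-\varrho$. Pick $\tau_j$ between them with $\varphi(\tau_j)=s_j$.

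Since $\varphi$ maps $[\tau_j',\tau_j'']$ into $[s_j-\varrho,s_j+\varrho]$, \eqref{dom} holds. If $\delta\le\varrho/2$, then
$$
\varphi_+(\tau_j')\le s_j-\varrho+\delta\le s_j-\delta\le\varphi_-(\tau_j),
$$
and the second inequality in \eqref{cov} is obtained in the same way. So each $(c_j,\tau_j)$ is a peak, and its window lies within $\delta$ of $s_j$. By continuity of $\Psi$, these peaks are exciting when $\delta$ is small. Every explanation verifies $r(\vartheta)\le\sqrt N\max|\tilde\nu|$ by \eqref{tru}, while \eqref{bil} with $\epsilon=0$ gives $r(\vartheta)\ge\kappa|\vartheta-\theta|$. Thus we may take $K=\sqrt N/\kappa$.

For (ii), we hide a change of $\theta$, to first order, in a change of the delay. Take a unit vector $v$ orthogonal to the span in \eqref{ran}, and put $g:=\Psi v$. Then $g(0)=0$. If $S=0$, the explanation $(\theta+v,\varphi,0)$ proves the claim, so let $S>0$. Denote by $\varpi$ the modulus of continuity of $g$ on $[0,S]$.

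{\em Step 1: $g$ is tangent to the curve $\bar y$.} Suppose that $c^\top\bar y$ takes the same value at two distinct points of $[0,S]$. Then $c^\top\bar y$ or $-c^\top\bar y$ has a local maximizer $\sigma$ strictly between them, and so $c^\top g(\sigma)=0$. In particular, $c^\top\bar y$ is strictly monotone on every interval where $c^\top g$ has no zero.

Now take $s\ne s'$, and let $c$ be the component of $g(s)$ orthogonal to $\bar y(s)-\bar y(s')$. With $\sigma$ as above, $|c|^2=c^\top[g(s)-g(\sigma)]$. Therefore
\begin{equation}
\label{tan}
\mathrm{dist}\big(g(s),\,\rea\,[\bar y(s)-\bar y(s')]\big)\le\varpi(|s-s'|).
\end{equation}
If $g(S)\ne0$, the function $g^\top(S)\bar y$ is strictly monotone near $S$. Replacing $v$ by $-v$ if necessary, we assume that it is increasing.

{\em Step 2: construction of a change of time.} Fix $\mu>0$, choose $\varrho\in(0,S)$ with $\varpi(\varrho)<\mu$, and let
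$$
\calk:=\{s\in[0,S]:\;|g(s)|\ge\mu\}.
$$
This compact set does not meet $[0,\varrho]$. For $s\in\calk$ put $J_s:=[s-\varrho,s+\varrho]\cap[0,S]$ and
$$
Q_s(\sigma):=g^\top(s)[\bar y(s)-\bar y(\sigma)],\quad\sigma\in J_s .
$$
On $J_s$ we have $g^\top(s)g(\sigma)>0$, so $Q_s$ is strictly monotone. It vanishes at $\sigma=s$. Hence $\max_{J_s}Q_s>0$: for $s<S$ because $s$ is interior to $J_s$, and for $s=S$ by the choice of sign. This maximum is continuous in $s$, so it has a positive lower bound on $\calk$. Therefore there is $\varepsilon_0>0$ such that the equation
\begin{equation}
\label{psi}
Q_s(\psi)=\varepsilon\,|g(s)|\,\big(|g(s)|-\mu\big)
\end{equation}
has a unique solution $\psi_\varepsilon(s)\in J_s$ for all $(s,\varepsilon)\in\calk\times[0,\varepsilon_0]$.

The solution map is bounded and has a closed graph, so it is continuous in $(s,\varepsilon)$. It equals $s$ when $\varepsilon=0$ or $|g(s)|=\mu$. Set $\psi_\varepsilon(s):=s$ outside $\calk$. Then $\psi_\varepsilon:[0,S]\to[0,S]$ is continuous, is the identity on $[0,\varrho]$, and tends uniformly to the identity as $\varepsilon\to0$.

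{\em Step 3: the new explanation.} Let $\varepsilon>0$ and $\Delta(s):=\bar y(s)-\bar y(\psi_\varepsilon(s))$. If $|g(s)|>\mu$, then by \eqref{psi} the component of $\Delta(s)$ along $g(s)/|g(s)|$ is $\varepsilon(|g(s)|-\mu)>0$. By \eqref{tan}, the sine of the angle between $\Delta(s)$ and $g(s)$ is at most $\varpi(|\psi_\varepsilon(s)-s|)/\mu$, which tends to zero uniformly. Hence
$$
|\Delta(s)-\varepsilon g(s)|\le\mu\varepsilon+o(\varepsilon),
$$
uniformly in $s$. The same bound holds where $|g(s)|\le\mu$, since $\Delta(s)=0$ there. As $g\circ\psi_\varepsilon\to g$ uniformly, for small $\varepsilon$ and all $s\in[0,S]$ we obtain
$$
\big|\bar y(s)-h(\psi_\varepsilon(s),\theta+\varepsilon v)\big|\le2\mu\varepsilon .
$$

Put $\tilde\varphi:=\psi_\varepsilon\circ\varphi$. It differs from $\varphi$ only on the compact set $\{t\in[0,T]:\varphi(t)\ge\varrho\}$, where strict bounds leave a uniform margin. So $\tilde\varphi(t)\in\cali(t)$ for small $\varepsilon$. We have found an explanation with $|\vartheta-\theta|=\varepsilon$ and $\max|\tilde\nu|\le2\mu\varepsilon$. This forces $K\ge1/(2\mu)$, and $\mu$ is arbitrary.

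For the last claim, note that $\max\{0,\varphi-\delta/2\}$ and $\min\{t,\varphi+\delta/2\}$ are strict bounds of width at most $\delta$.
\end{pf}

The margin $\delta$ in Proposition \ref{pro2} may be small. When the linear part is time-invariant, excitation follows from counting peaks, and the windows may have any size. The term ${\mathcal B}(u,y,t)$ remains arbitrary.

\begin{prop}
\label{pro3}
Let Assumption \ref{ass1} hold, let $p=1$, and let $(C_e,F)$ be constant and observable. Let $\omega\ge0$ be the largest imaginary part of an eigenvalue of $F$.
\begin{itemize}
\item[(i)] Any $m$ peaks whose windows are pairwise disjoint and lie in an interval of length $\ell$ are exciting, provided
\begin{equation}
\label{nyq}
m>N-1+\omega\ell/\pi .
\end{equation}
In particular, $N$ such peaks suffice if the spectrum of $F$ is real.
\item[(ii)] Consider case {\bf D2} with $\nu=0$. Let $0\le s_1<\dots<s_m$ have gaps larger than $2d_M$, and let each $s_j$ maximize or minimize $\bar y$ on $[s_j-2d_M,s_j+2d_M]\cap\rea_+$. If \eqref{nyq} holds with $\ell=s_m-s_1+2d_M$, then $m$ exciting peaks are recorded by time $s_m+2d_M$.
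\end{itemize}
\end{prop}

\begin{pf}
If $R({\bf s})v=0$ with $v\ne0$, then $g(s):=C_e\exp(Fs)v$ has $m$ distinct zeros in an interval $J$ of length $\ell$. By observability, $g\not\equiv0$. So (i) follows from the fact that the number $Z$ of distinct zeros of $g$ in $J$ is at most $N-1+\omega\ell/\pi$. Bounds of this kind are classical. We include a proof, using the method of \citet{VOO76}; see also \citep{KHO96}.

Let $G$ be an entire function such that $G$ and $G'$ have no zeros on a horizontal segment. Let $V(G)$ be the total variation of $\arg G$ along the segment. We claim that
\begin{equation}
\label{rol}
V(G)\le V(G')+\pi .
\end{equation}
Put $\phi:=\arg G'-\arg G$, and let $\alpha\in[0,\pi]$ be the distance from $\phi$ to $2\pi\mathbb Z$. We have $(\arg G)'=|G'/G|\sin\phi$ and, almost everywhere, $\alpha'=\mathrm{sign}(\sin\phi)\phi'$. Hence $\alpha'\le|(\arg G')'|-|(\arg G)'|$, and integration gives \eqref{rol}.

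Let $\lambda_1,\dots,\lambda_M$, $M\le N$, be the roots, with multiplicity, of the real polynomial $P$ of least degree with $P(d/ds)g=0$. Order them by imaginary part, which then runs from $-\omega_0$ to $\omega_0\le\omega$. Define the entire functions
\begin{align*}
G_1(s)&:=\exp(-\lambda_1s)\,g(s),\\
G_{j+1}(s)&:=\exp\big((\lambda_j-\lambda_{j+1})s\big)\,G_j'(s),\quad j<M .
\end{align*}
None of them vanishes identically, and $G_M$ is constant. For small $\varepsilon>0$ they have no zeros on $J+\mathrm i\varepsilon$. On this segment \eqref{rol} gives
$$
V(G_j)\le\pi+\ell\,\mathrm{Im}(\lambda_{j+1}-\lambda_j)+V(G_{j+1}),
$$
and so $V(G_1)\le(M-1)\pi+2\omega_0\ell$.

Enlarging $J$ by an arbitrarily small amount, we may assume that $g$ does not vanish at its ends. Let $\varepsilon\to0$. Away from the zeros of the real function $g$, the rate of $\arg G_1$ tends uniformly to $\omega_0$. Across a short interval of length $\varrho$ centered at a zero of multiplicity $l\ge1$, the increment of $\arg G_1$ tends to $\omega_0\varrho-l\pi$. Letting $\varrho\to0$, we get $\liminf V(G_1)\ge\omega_0\ell+\pi Z$. The two estimates give $Z\le M-1+\omega_0\ell/\pi$, which proves (i).

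For (ii), note that $\varphi(s_j)\le s_j\le\varphi(s_j+d_M)$. Thus $\varphi(\tau_j)=s_j$ for some $\tau_j\in[s_j,s_j+d_M]$. If $|t-\tau_j|\le d_M$, then $|\varphi(t)-s_j|\le2d_M$. So $\tau_j$ is a peak, with $c_j=1$ or $c_j=-1$, and it is recorded by time $s_j+2d_M$. Its window lies in $[s_j-d_M,s_j+d_M]$, and (i) applies.
\end{pf}

Without noise, the bound $d_M$ need not be known either, at the price of a set-valued estimator. For $\delta\ge0$, let $\Theta_\delta(t)$ be the set of all $\vartheta$ such that
\begin{align}
\label{in1}
y(\tau)&\in h\big([\tau-\delta,\tau]\cap\rea_+,\vartheta\big),&&0\le\tau\le t,\\
\label{in2}
h(s,\vartheta)&\in y\big([s,s+\delta]\big),&&0\le s\le t-\delta .
\end{align}
Let $\Theta(t)$ be the intersection of those sets $\Theta_\delta(t)$ that are nonempty. Its definition uses no information about the delay.

\begin{prop}
\label{pro4}
Let $\nu=0$. Suppose that, for some unknown $d_M$, Assumption \ref{ass1} holds with the bounds {\bf D2}, and that exciting peaks for these bounds are recorded by time $T$. Then $\Theta(t)=\{\theta\}$ for all $t\ge T$.
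\end{prop}

\begin{pf}
The sets $\Theta_\delta(t)$ increase with $\delta$. For $\delta=d_M$ the vector $\theta$ clearly verifies \eqref{in1}. It verifies \eqref{in2} because $\varphi$ takes the value $s$ on $[s,s+d_M]$.

Conversely, let $\vartheta\in\Theta_{d_M}(t)$. If $\tau_j=0$, then \eqref{in1} gives $e_j(\vartheta)=0$. If $\tau_j>0$, it gives $e_j(\vartheta)\ge0$. In the latter case \eqref{cov} shows that $[s,s+d_M]\subset[\tau_j',\tau_j'']$ for all $s\in\cali(\tau_j)$, so \eqref{in2} and \eqref{dom} give $e_j(\vartheta)\le0$. Thus $r(\vartheta)=0$, and $\vartheta=\theta$ by \eqref{bil}. We conclude that $\Theta_{d_M}(t)=\{\theta\}$. By monotonicity, every nonempty $\Theta_\delta(t)$ contains $\theta$.
\end{pf}

\section{Discussion}
\label{sec3}

The following remarks compare the results with earlier work and explain the role of the hypotheses.

\begin{itemize}
\item In case {\bf D1} the windows are points and every pair is a peak. Hence $N$ exciting peaks are recorded by time $T$ if and only if
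$$
\int_0^T\Psi^\top(\varphi(t))\Psi(\varphi(t))\,dt>0 .
$$
The IE assumption of \citep{SRC} implies this for some $T$. Indeed, the matrix whose determinant is required to be IE there is this Gramian with a positive weight, up to a change of coordinates. So Proposition \ref{pro1} recovers the conclusion of that paper. The sufficiency of observability is due to \citet{WAN23}; the contribution here concerns windows of positive length.

\item The duration $T_0$ does not depend on the initial conditions, but the time $T$ depends on the trajectory. Some such dependence is unavoidable. If $p=1$, $N\ge2$ and $\bar y$ is strictly monotone, then \eqref{ran} fails on every horizon.

\item For $p\ge2$ the output need not oscillate. Let $\bar y$ be $C^1$ with nonzero velocity, and let $\Pi(s)$ be the orthogonal projector onto the orthogonal complement of $\dot{\bar y}(s)$. Then \eqref{ran} is equivalent to
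$$
\Psi^\top(0)\Psi(0)+\int_0^S\Psi^\top(s)\Pi(s)\Psi(s)\,ds>0 .
$$
One implication follows by letting $s'\to s$ in \eqref{tan}. The other holds because $c^\top\dot{\bar y}=0$ at an interior maximizer. The lost directions are thus those that move the output along its own path. This is a counterpart, for arbitrary delay variations, of the constant-shift symmetry in \citep{KEL26}.

\item The rate $\omega/\pi$ in \eqref{nyq} cannot be lowered. For the harmonic oscillator with $\bar y(s)=\cos\omega s$ and $d_M<\pi/(2\omega)$, peaks with disjoint windows occur at exactly this rate. The free response $\sin\omega s$ vanishes at every extremum of $\bar y$, so \eqref{ran} fails on every horizon.

\item For a prescribed $d_M$, excitation is only proved to be sufficient, but there is a partial converse. Take case {\bf D2}, $p=1$, a constant $C\ne0$ and a $C^1$ signal $y$. Suppose that $\tau_1=0$ and the local extrema $\tau_2<\dots<\tau_m$ of $y$ in $(0,T)$ are peaks with disjoint windows. Suppose also that $R({\bf s})$ has rank less than $N$ at a point with $s_j$ interior to $\cali(\tau_j)$ for $j\ge2$. The region between $\varphi_-$ and $\varphi_+$ is convex, so there is a smooth $\varphi$, with $\dot\varphi>0$ and $\varphi(\tau_j)=s_j$, for which the bounds are strict. Choose a $C^1$ function $x$ with $Cx=y\circ\varphi^{-1}$ on $[0,\varphi(T)]$, and set $B:=\dot x-Ax-D\eta$. This plant has the same $y$ and $\Psi$, and it violates \eqref{ran}. In this situation no test based only on $y$ and $\Psi$ can guarantee robust observability.

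\item Continuity of the delay cannot be dropped. Take the bounds {\bf D2}, $p=1$, $N\ge2$, matrices independent of $y$, and $\bar y$ nonconstant on every interval. Choose $v\ne0$ with $\Psi(0)v=0$, and put $J_i:=[id_M/2,(i+1)d_M/2)$. For small $\varepsilon$, the ranges of $h(\cdot,\theta)$ and $h(\cdot,\theta+\varepsilon v)$ over $J_i$ overlap, for each $J_i$ that meets $[0,T]$. Let both functions $\varphi$ vanish on $J_0$. On $J_{i+1}$, let them be constants in $J_i$ at which the two outputs agree. Both delays lie in $[0,d_M]$, and the two records on $[0,T]$ coincide.

\item The estimator \eqref{gra} needs $N$ scalar maximizations per evaluation. In contrast, the size of the set $\calu$ in \eqref{est} is exponential in $N$. Both estimators store $C_e\zeta$ and $\Psi$ on the windows. Both need a constant $\kappa$ verifying \eqref{kap}, which is in general obtained from a nonconvex minimization.
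\end{itemize}

\section{Example}
\label{sec4}

We verify the excitation condition by calculation, for all admissible delays at once; no simulations are reported. Consider
$$
\dot x_1=x_2,\quad \dot x_2=-2x_1-3x_2+\eta+u,\quad y(t)=x_1(\varphi(t)),
$$
in case {\bf D2}, with two models of the unknown parameter.

{\bf C1.} Let $\eta(t)=\eta_0+\eta_1\sin(t/4)+\eta_2\cos(t/4)$, with unknown coefficients. Then $N=5$, $\omega=1/4$, and $(C_e,F)$ is observable. Take $d_M=1.25$. This covers the three delay profiles simulated in \citep{SRC}, truncated so that $\varphi\ge0$. The input $u=u_0(\sin t+3\cos t)$, $u_0>0$, gives
$$
x_1(t)=u_0\big[\sin t-\exp(-t)+\exp(-2t)\big]+x_1^0(t),
$$
where $x_1^0$ is the bounded response for $u=0$. Suppose that $u_0\ge100\sup|x_1^0|$. Then $|x_1(t)-u_0\sin t|\le u_0/50$ for $t\ge3\pi/2$.

For $j=1,\dots,6$, let $\sigma_j:=(j+3/2)\pi$, and let $s_j$ maximize $x_1\sin\sigma_j$ over $[\sigma_j-\pi,\sigma_j+\pi]$. Then $\cos(s_j-\sigma_j)\ge0.96$, so $|s_j-\sigma_j|<0.3$. The gaps between the $s_j$ exceed $\pi-0.6>2d_M$, and each $s_j$ is extremal within a distance $\pi-0.3>2d_M$. Moreover,
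$$
N-1+\frac{\omega\ell}{\pi}\le4+\frac{5\pi+3.1}{4\pi}<5.5<6 .
$$
By Proposition \ref{pro3}, six exciting peaks are recorded by time $7.5\pi+2.8<27$. Hence \eqref{goal} holds with $t_c=27+T_0$, for every continuous delay bounded by $1.25$.

{\bf C2.} Let $\eta$ be an unknown constant, so that $N=3$ and $\omega=0$, and let $d_M$ be arbitrary. Apply any nonzero sinusoidal input of positive frequency at most $1.25/d_M$. The signal $x_1$ converges to the sum of a constant and a nonzero sinusoid. After rescaling time, the argument of {\bf C1} gives three exciting peaks in finite time. Thus the gradient estimator \eqref{gra} achieves \eqref{goal} for every initial condition and every continuous delay bounded by $d_M$, however small the input is.

\section{Conclusions and Future Research}
\label{sec5}

Exact observation of \eqref{sys} in finite time does not require knowledge of the delay. If the delay is continuous and has known bounds, and if exciting peaks are recorded, the proposed observer converges globally, with an error at most linear in the noise. For positive delays, condition \eqref{ran} describes exactly the noise-free records on which a guarantee of this type survives some delay uncertainty.

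Two questions remain open. The first is to find a necessary and sufficient condition for a prescribed, large delay bound. The second is to find an estimator of moderate complexity when more than $N$ peaks are needed.

\end{document}
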